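# High-Precision Federated Simulation of Small-Step, Full-Batch AdaGrad-Norm on Smooth Convex Losses Takes $\tilde\Theta(T^{4/7})$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) methods are often designed to imitate a centralized optimizer. Jin et al. (2022) proposed to derive them by decomposing the optimizer's ordinary differential equation (ODE) over the clients, and found that the second moment of AdaGrad resists decomposition. This work determines the price of that obstruction for full-batch AdaGrad-Norm, the variant with a single second moment. The losses are smooth and convex, and the learning rate is fixed and small enough that no step size exceeds the inverse smoothness.

First, over $T$ steps the ODE amplifies perturbations at most linearly, and $O(\sqrt T\log T)$ rounds reproduce it to inverse-polynomial accuracy. Second, the worst-case amplification of the optimizer itself is $\exp(\Theta(T^{1/7}))$, which is neither algebraic nor exponential. Finally, reproducing the optimizer to accuracy $T^{-5}$ requires $\Omega(T^{4/7})$ rounds in polynomial dimension, even with unlimited local computation and $2^T$ bits of communication. A protocol with exact local solves and polynomially many bits matches this bound up to logarithms.

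## 1. Introduction

In FL, clients train a common model by exchanging messages with a server, and the number of communication rounds is the main cost (McMahan et al., 2017). Adaptive optimizers such as AdaGrad (Duchi et al., 2011) have been brought to this setting in two ways: (1) the server maintains the optimizer state (Reddi et al., 2021; Karimireddy et al., 2020); or (2) the clients update it between synchronizations (Xie et al., 2019; Wang et al., 2021).

Jin et al. (2022) offer a principle for such designs: write the centralized optimizer as an ODE and decompose the ODE over the clients. For their method FedDA, they bound the deviation from centralized momentum algebraically in the number of local steps, against an exponential bound for local momentum. The second moment has no such decomposition, since the square of an average differs from the average of the squares. To agree with centralized training, they fall back on one full-batch step per round.

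This leaves two questions. How many rounds does agreement with an adaptive optimizer require? And does the ODE predict the answer? We settle both, up to logarithms, for full-batch AdaGrad-Norm (Ward et al., 2019) on smooth convex losses, with step sizes at most the inverse smoothness. For a fixed learning rate, bounded initial gradients and accuracy $T^{-5}$, the worst-case bounds are as follows.

| | Amplification of an initial perturbation | Rounds to reproduce step $T$ |
|---|---|---|
| ODE | $O(T)$ | $O(T^{1/2}\log T)$ |
| Optimizer | $\exp(\Theta(T^{1/7}))$ | $\Omega(T^{4/7})$ and $O(T^{4/7}\log^3T)$ |

The round lower bound uses two clients in dimension $O(T^5)$ and covers every randomized protocol with at most $2^T$ bits. The upper bounds use exact local proximal steps and messages of polynomial length.

Thus one step per round can be improved to about $T^{3/7}$ steps per round, and no further. Moreover, the ODE is polynomially cheaper to reproduce than the optimizer it models, however small the fixed learning rate is.

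## 2. Preliminaries and Notations

Client $i\le M$ holds a convex loss on $\mathbb R^d$ with $L_g$-Lipschitz gradient. The total loss is a weighted average with weights $\alpha_i$. AdaGrad-Norm with learning rate $\eta$ and fuzz factor $\epsilon$ uses the step size $\eta/(\sqrt V+\epsilon)$, where $V$ sums the squared gradient norms.

We measure parameters in units of $\eta$ and gradients in units of $\epsilon$. The rescaled losses $f_i$ and $f=\sum_i\alpha_if_i$ are convex and $L$-smooth, with $L=\eta L_g/\epsilon$. The optimizer reads

$$g_t=\nabla f(x_t),\qquad V_t=V_{t-1}+|g_t|^2,\qquad x_{t+1}=x_t-\frac{g_t}{1+\sqrt{V_t}},\qquad V_{-1}=0. \tag{1}$$

Write $\rho_t=\sqrt{V_t}$ and $s_t=1+\rho_t$. The scalar version of the AdaGrad ODE of Jin et al. is

$$\dot V=|\nabla f(x)|^2,\qquad \dot x=-\frac{\nabla f(x)}{1+\sqrt V},\qquad V(0)=0. \tag{2}$$

**Standing assumptions.** We assume $L\le1$ and $|\nabla f_i(x_0)|\le G$ with $G\ge2$. The *effective horizon* is $H=LT$, and we assume $H\ge2$. The letters $c,C,H_0$ denote positive absolute constants.

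**Protocols.** The server knows $x_0$ and the parameters, but holds no data. In a round it sends a message to each client, and each client replies. Messages are arbitrary bit strings, computation is free, and randomness may be shared. The server produces the output.

We often use cocoercivity: if $e=x'-x$ and $q=\nabla f(x')-\nabla f(x)$, then $\langle q,e\rangle\ge|q|^2/L$. We also use two published results.

**Interpolation** (Taylor et al., 2017). A finite set of triples $(x,g,f)$ consists of points, gradients and values of a convex $L$-smooth function on $\mathbb R^d$ if and only if every ordered pair satisfies

$$f-f'-\langle g',x-x'\rangle\ge\frac{|g-g'|^2}{2L}. \tag{3}$$

**Pointer chasing** (Mao et al., 2024, Theorem 1.2). Alice and Bob hold independent uniformly random maps $\mathcal A,\mathcal B:[N]\to[N]$. Let $j_0=1$, $j_i=\mathcal A(j_{i-1})$ for odd $i$, and $j_i=\mathcal B(j_{i-1})$ for even $i$. Suppose a deterministic protocol has $k-1$ alternating messages, starts with Alice, and finds $j_k\bmod2$ with probability at least $2/3$. Then it uses $\Omega(N/k+k)$ bits.

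## 3. Decomposition of the ODE

We begin with gradient descent (GD) with *prescribed* steps $h_t\in(0,1]$ on times $0\le t\le n$. Fix $\ell\ge n$ with $\chi=\sqrt{L\ell}\ge1$. The following round is Peaceman–Rachford splitting applied to a whole trajectory.

1. Client $i$ receives vectors $P^i_t$. For each $t$ it solves $y+\frac{\chi-1}{L}\nabla f_i(y)=P^i_t$ and returns $Q^i_t=y-\frac{\chi+1}{L}\nabla f_i(y)$.
2. Starting from $\hat x_0=x_0$, the server computes

$$\hat g^i_t=\frac{L(\hat x_t-Q^i_t)}{\chi+1},\qquad \hat x_{t+1}=\hat x_t-h_t\sum_i\alpha_i\hat g_t^i,\qquad P^i_t\leftarrow\hat x_t+\frac{\chi-1}{L}\hat g^i_t. \tag{4}$$

**Lemma 1.** *Let $x_t$ be the GD trajectory. Each round multiplies the distance from $P$ to the point $\big(x_t+\frac{\chi-1}L\nabla f_i(x_t)\big)_{i,t}$ by at most $(1+1/\chi)^{-1/2}$, in the norm*

$$\|P\|^2=\sum_{t\le n}(1+1/\ell)^{-t}h_t\sum_i\alpha_i|P_t^i|^2.$$

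In the ODE (2), the second moment is a function of the decrease in the loss. The ODE is therefore gradient flow with a time change that the server can carry out alone.

**Theorem 1 (the ODE).** *Under the standing assumptions:*

*(a) Solutions of (2) from $x_0$ and $x_0'$, with $|x_0'-x_0|\le1$, satisfy $|x'(T)-x(T)|\le(1+2TG)|x_0'-x_0|$.*

*(b) For $\xi\in(0,1)$, a deterministic protocol computes $x(T)$ within $\xi$ using $O(\sqrt H\log(TG/\xi))$ rounds and $\mathrm{poly}(M,d,T,G,1/\xi)$ bits.*

Both proofs are in Appendix A.2.

## 4. Deviation of the Discrete Optimizer

In discrete time, $V$ is no longer determined by the loss. A perturbation of $x$ can change $V$, which changes the step size and enlarges the perturbation.

**Theorem 2 (stretched-exponential deviation).** *Under the standing assumptions:*

*(a) Runs of (1) from $x_0$ and $x_0'$, with $|x_0'-x_0|\le1$, satisfy*

$$|x_T'-x_T|\le\exp\big(CH^{1/7}+C\log^2(TG)\big)\,|x_0'-x_0|.$$

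*(b) If $H\ge H_0$, there are a convex $L$-smooth $f$ on $\mathbb R^3$ and two distinct such starting points, with $G=2$, for which*

$$|x_T'-x_T|\ge\exp(cH^{1/7})\,|x_0'-x_0|.$$

**Origin of the exponent.** Heuristically, take $L=1$ and gradients of size $\gamma=T^{-1/2}$. Convexity lets the gradient oscillate with frequency $\omega$ and amplitude $a$ only if $a^2\omega\lesssim T^{-2}$. A perturbation of size $A$ that rotates in phase changes $V$ at rate $a\omega A$. A change $\Delta$ in $V$ feeds the perturbation at rate $\gamma\Delta$. This loop grows at rate $\sqrt{a\omega\gamma}$, while rotation dissipates at rate $\omega^2$. The two rates balance at $\omega^2=T^{-6/7}$.

The limit on oscillation enters the proofs through the next lemma. Cauchy–Schwarz alone would give $m^{1/2}$ in place of $m^{1/4}$, and would not gain from a slowly decreasing gradient norm.

**Lemma 2.** *Let $\sigma\ge1$. Consider two GD runs on $f$, namely $x_{t+1}=x_t-g_t/s_t$ and $x'_{t+1}=x'_t-g'_t/s'_t$ for $0\le t\le m$. Assume $s_t,s_t'\in[\max(1,\sigma/2),4\sigma]$ and that $s_t$ is nondecreasing. Put $q_t=g_t'-g_t$ and*

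$$X=|x_0'-x_0|+\sum_{t\le m}|1/s_t-1/s_t'|\,|g_t'|.$$

*Then $|g_t|$ and $|g'_t|$ are nonincreasing, $|x_t'-x_t|\le X$ for $t\le m+1$, and $\sum_{t\le m}|q_t|^2\le4\sigma LX^2$. Moreover,*

$$\Big|\sum_{t\le m}\langle g_t,q_t\rangle\Big|\le C\sigma X\Big(|g_0|+(Lm/\sigma)^{1/4}\sqrt{|g_0|^2-|g_m|^2}\Big). \tag{5}$$

*Inequality (5) also holds with $g'$ in place of $g$ on both sides.*

Lemma 2 is proved in Appendix A.3, Theorem 2(a) in A.4, and Theorem 2(b) in A.5.

## 5. Round Complexity of the Discrete Optimizer

**Theorem 3 (lower bound).** *Let $L\le1$ and $H\ge H_0$. There is a dimension $d=O(T^5)$ with the following property. For every randomized protocol with at most $cH^{4/7}$ rounds and $2^T$ bits, there are two equally weighted convex $L$-smooth losses, with $G=2$, on which the output is farther than $T^{-5}$ from $x_T$ with probability more than $1/3$.*

In the first half of the hard run, the iterate follows $k$ pointers held alternately by the two clients. This shrinks the signal by $\exp(-O(k^2/H))$. In the second half, the instability of Theorem 2(b) restores it, provided $k^2/H\lesssim H^{1/7}$. The proof is in Appendix A.6.

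**Theorem 4 (matching protocol).** *Under the standing assumptions, for $\xi\in(0,1)$, a deterministic protocol computes $x_T$ within $\xi$ using $O(H^{4/7}\log^3(TG/\xi))$ rounds and $\mathrm{poly}(M,d,T,\log(G/\xi))$ bits.*

The protocol cuts the run into about $H^{1/7}$ windows. On each window it guesses the step sizes, runs (4), and recomputes the step sizes. Finishing one window before starting the next would demand very high precision, because of Theorem 2(b). All open windows are therefore refined at the same time. The details are in Appendix A.7.

## 6. Conclusions

We studied small-step, full-batch AdaGrad-Norm on smooth convex losses. First, its worst-case deviation is stretched exponential with exponent $1/7$, although its ODE deviates algebraically. Second, reproducing it to accuracy $T^{-5}$ in high dimension takes $\tilde\Theta(T^{4/7})$ rounds, against $\tilde O(T^{1/2})$ for the ODE. These bounds concern reproducing iterates, and do not limit how fast the loss can be minimized. Coordinate-wise second moments and Adam are not covered.

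## A. Appendix

### A.1. Related Work

**Stability.** GD with small prescribed steps is nonexpansive on smooth convex losses (Hardt et al., 2016). Nguyen et al. (2022) give stability upper bounds for adaptive methods, including polynomial ones for AdaGrad with a decaying learning rate. The closest work to Theorem 2 is that of Attia and Koren (2021), who show that Nesterov's method is exponentially unstable. We borrow their idea of inserting curvature near the iterates of an almost linear function. Their growth comes from momentum, and ours from the step size.

**Rounds.** Arjevani and Shamir (2015) prove square-root round lower bounds for distributed minimization, under a structural restriction on the algorithm. Round lower bounds for pointer chasing of the kind we use go back to Nisan and Wigderson (1993). Araújo et al. (2026) parallelize GD across iterations by multigrid. Gonzalez et al. (2025) relate the speed of parallel Newton evaluation to Lyapunov exponents. None of these works determines the rounds needed to reproduce an adaptive optimizer.

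**Borrowed tools.** Lemma 1 is an auxiliary tool. It combines operator splitting (Lions and Mercier, 1979; Pathak and Wainwright, 2020) with waveform relaxation (see Gander and Halpern, 2007). For quadratics its square-root rate is classical (Sachdeva and Vishnoi, 2014). Inequality (6) below is a discrete counterpart of the half-derivative regularity studied by Savaré (1996). Turning a vector slowly with little loss of norm is familiar from products of projections (Kopecká and Müller, 2014).

### A.2. Prescribed Steps and the ODE

**Proof of Lemma 1.** The stated point is fixed by a round. Let $\delta P,\delta Q$ denote differences from the fixed messages. For any vectors $e,q$,

$$\Big|e+\tfrac{\chi-1}Lq\Big|^2-\Big|e-\tfrac{\chi+1}Lq\Big|^2=\frac{4\chi}L\Big(\langle q,e\rangle-\frac{|q|^2}L\Big).$$

At a client, cocoercivity gives $|\delta Q^i_t|\le|\delta P^i_t|$ for the old $P$.

At the server, put $e_t=\hat x_t-x_t$, $q_t^i=\hat g^i_t-\nabla f_i(x_t)$, $q_t=\sum_i\alpha_iq^i_t$ and $S_t=\sum_i\alpha_i|q_t^i|^2$. Since $e_{t+1}=e_t-h_tq_t$ and $h_tL\le1$,

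$$2h_t\langle q_t,e_t\rangle\le|e_t|^2-|e_{t+1}|^2+h_tS_t/L.$$

Sum with weights $W_t=(1+1/\ell)^{-t}$ and use $e_0=0$. For the new $P$ this yields

$$\|\delta P\|^2-\|\delta Q\|^2\le-\frac{2\chi}L\sum_tW_t\Big(\frac{|e_t|^2}\ell+\frac{h_tS_t}L\Big)\le-\frac2\chi\sum_tW_th_t\Big(|e_t|^2+\frac{\chi^2S_t}{L^2}\Big)\le-\frac{\|\delta P\|^2}\chi.\qquad\square$$

The estimates $\hat x_t,\hat g_t^i$ are linear combinations of $P_t^i,Q_t^i$ with coefficients of size at most one, so they converge at the same rate. By contraction, rounding errors accumulate by a factor $O(\chi)$ in this norm.

**Proof of Theorem 1.** Let $Y$ be the gradient flow from $x_0$, and let $z(u)^2=\int_0^u|\nabla f(Y)|^2$. Put $\rho=\sqrt V$ and substitute $du=dt/(1+\rho)$ in (2). Then

$$x(t(u))=Y(u),\qquad z^2=2\big(\rho-\log(1+\rho)\big),\qquad t(u)=\int_0^u(1+\rho).$$

We have $\frac{d}{dz}\log(1+\rho)=z/\rho\le1$. A uniform error $\zeta\le1$ in $z$ therefore changes $t(u)$ by a factor within $e^{\pm\zeta}$. Since $dt/du\ge1$, it moves the solution of $t(u)=T$ by at most $2\zeta T$. The flow has speed at most $G$. Hence uniform errors $\zeta$ in $Y$ and $z$ on $[0,T]$ change $x(T)$ by at most $(1+2TG)\zeta$.

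(a) For two flows with difference $e$ and gradient difference $q$, we have $\frac d{du}|e|^2\le-2|q|^2/L$. Both $Y$ and $z$ thus change by at most $|x_0'-x_0|$.

(b) An Euler step of size $h\le1$ is nonexpansive and has local error at most $Gh^2$. So Euler's scheme determines $Y$ and $z$ within $O(T^{3/2}Gh)$. Take $1/h=\lceil(TG)^C/\xi\rceil$. Apply Lemma 1 to the losses $hf_i$, with unit steps and $\ell=T/h$. Then $\chi=\sqrt H$, and $O(\sqrt H\log(TG/\xi))$ rounds suffice. $\square$

### A.3. Regularity of the Gradient Sequence

**Proof of Lemma 2.** Put $e_t=x_t'-x_t$ and $w_t=(1/s_t-1/s_t')g_t'$, so that $e_{t+1}=e_t-q_t/s_t+w_t$. Cocoercivity gives

$$|e_t-q_t/s_t|^2\le|e_t|^2-|q_t|^2/(Ls_t).$$

Hence $\big(|e_t|^2+\sum_{r<t}|q_r|^2/(Ls_r)\big)^{1/2}$ grows by at most $|w_t|$ in step $t$. This proves the bounds on $|e_t|$ and $\sum|q_t|^2$. Also $q_t=s_t(e_t-e_{t+1}+w_t)$ with $s_t$ monotone. By summation by parts, every partial sum of the $q_t$ has norm at most $C\sigma X$.

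Cocoercivity between consecutive iterates gives $\langle g_t,g_{t+1}\rangle\ge|g_{t+1}|^2$, so $|g_t|$ is nonincreasing. This step needs only $s_t\ge1$. For $i<j\le m$, convexity gives

$$\langle g_i,x_j-x_i\rangle\le f(x_j)-f(x_i)\le\sum_{t=i}^{j-1}\langle g_{t+1},x_{t+1}-x_t\rangle\le-\sum_{t=i}^{j-1}\frac{|g_j|^2}{s_t}.$$

Thus $\sum_t\langle g_i,g_t\rangle/s_t\ge\sum_t|g_j|^2/s_t$. Expanding squares and using that the $s_t$ are comparable,

$$\sum_{t=i}^{j-1}|g_t-g_i|^2\le C(j-i)\big(|g_i|^2-|g_j|^2\big). \tag{6}$$

The term $t=m$ in (5) is at most $2\sigma X|g_0|$, so assume $m\ge1$. Let $E=|g_0|^2-|g_m|^2$. For an integer $k\in[1,m]$, cut $\{0,\dots,m-1\}$ into blocks with lengths in $[k,2k]$. Let $\tilde g_t$ be the first gradient of the block containing $t$. By (6), $\sum_{t<m}|g_t-\tilde g_t|^2\le CkE$.

For two adjacent blocks, apply (6) to their union and to the second block, and average over the second block. This bounds the squared jump of $\tilde g$ by $C$ times the drop of $|g|^2$ over the two blocks. The total variation of $\tilde g$ is therefore at most $C\sqrt{mE/k}$.

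Use Cauchy–Schwarz for $g-\tilde g$ and summation by parts for $\tilde g$:

$$\Big|\sum_{t<m}\langle g_t,q_t\rangle\Big|\le C\sigma X\Big(\sqrt{kEL/\sigma}+|g_0|+\sqrt{mE/k}\Big).$$

Take $k=\lceil\sqrt{m\sigma/L}\rceil$ if $Lm\ge\sigma$. Otherwise take $k=m$ and use $\sqrt E\le|g_0|$. This proves (5). The proof of (6) did not use monotonicity of the steps, so the argument also applies to $g'$. $\square$

### A.4. Upper Bound on the Deviation

**Proof of Theorem 2(a).** It suffices to bound the pointwise Lipschitz constant of $x_0\mapsto x_T$ along the segment between the two starts, where gradients have norm at most $G+1$. Fix a run and let $\delta=|x_0'-x_0|\to0$. The recursion in $(x,\rho)$ is locally Lipschitz, so all differences are $O(\delta)$. We omit terms of order $\delta^2$, which vanish in the limit after division by $\delta$. With $e_t=x'_t-x_t$ and $\Delta_t=V_t'-V_t$, we then have

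$$\Delta_t=\Delta_{t-1}+2\langle g_t,q_t\rangle.$$

**Phases.** While $|g_t|>T^{-2}/8$, the monotone sequences $|g_t|$ and $\rho_t$ range over $O(\log(TG))$ dyadic intervals. These times split into $O(\log(TG))$ phases, on each of which $|g_t|\in[\gamma,2\gamma)$ and $\rho_t\in[\rho,2\rho)$ for powers of two $\gamma,\rho$.

A phase with $n$ indices has $n\gamma^2\le4\rho^2$. For a large constant $C_1$, put

$$\sigma=1+\rho,\qquad v=\frac{n\gamma^2}{\rho\sigma}\le4,\qquad k=\Big\lceil C_1\big(1+v^{4/7}(Ln/\sigma)^{1/7}\big)\Big\rceil.$$

We claim that the phase multiplies $|e_t|+|\Delta_{t-1}|$ by at most $(TG)^Ce^{Ck}$. If $n<k$, then $n$ is bounded by a constant, and each step costs a polynomial factor.

Otherwise, greedily cut the phase into $O(k)$ windows $[i,j]$, each with at most $n/k$ indices and with $|g_i|^2-|g_j|^2\le\gamma^2/k$. On a window let $X$ be as in Lemma 2 and let $Y=\max_t|\Delta_t|$. Use $|1/s_t-1/s_t'|\le2|\Delta_t|/(\rho\sigma^2)$, and apply (5) to every prefix. This gives

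$$X\le|e_i|+a_1Y,\qquad Y\le|\Delta_{i-1}|+a_2X,$$

$$a_1=\frac{Cn\gamma}{k\rho\sigma^2},\qquad a_2=C\sigma\gamma\big(1+(Ln/\sigma)^{1/4}k^{-3/4}\big).$$

The choice of $k$ ensures $a_1a_2\le1/2$. Hence

$$|e_{j+1}|+a_1|\Delta_j|\le4\big(|e_i|+a_1|\Delta_{i-1}|\big).$$

The weight $a_1$ is fixed within the phase and lies between $(TG)^{-C}$ and $(TG)^C$. The claim follows.

**Summing over phases.** Put $z=T\gamma^2/\rho^2$. Then $n\gamma^2/\rho^2\le\min(4,z)$ and $n/T\le\min(1,4/z)$, so

$$v^{4/7}(Ln/\sigma)^{1/7}\le CH^{1/7}\,\frac{\rho^{4/7}}{(1+\rho)^{5/7}}\,\min(z^{4/7},z^{-1/7}).$$

Each dyadic pair $(\gamma,\rho)$ occurs at most once. Summing over $\gamma$ and then over $\rho$ gives $O(H^{1/7})$. All phases together cost $\exp(CH^{1/7}+C\log^2(TG))$.

**The tail.** Suppose $|g_t|\le T^{-2}/8$ from time $i$ on, with $i$ minimal, and let $X=\max_{t\ge i}|e_t|$. For $i\le t<T$ we have $|\rho_t'-\rho_t|\le|\rho_{i-1}'-\rho_{i-1}|+\sqrt T X$. Also $X\le|e_i|+\max_t|\rho_t'-\rho_t|/(4T)$. Therefore

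$$X\le2\big(|e_i|+|\rho'_{i-1}-\rho_{i-1}|\big)\le16T^2\big(|e_i|+|\Delta_{i-1}|\big).\qquad\square$$

### A.5. The Unstable Construction

We prescribe gradients, let (1) determine the positions, and then verify (3). Let $\Lambda\ge1$ be an absolute constant, chosen in Lemma 4. Constants in $O(\cdot)$ do not depend on $\Lambda$. The notation $o(1)$ refers to $H\to\infty$ with $\Lambda$ fixed, uniformly in $L$. Set

$$\gamma=T^{-1/2},\qquad\omega=(6\Lambda)^{-2/7}\frac{H^{4/7}}T,\qquad a=\frac1{6T\sqrt\omega},\qquad\lambda=\frac{\omega^2}L,\qquad\mu=\frac{a\omega}\lambda.$$

Direct substitution gives

$$\gamma\mu=\Lambda\lambda,\qquad\lambda T=(6\Lambda)^{-4/7}H^{1/7},\qquad\frac\lambda\omega=\frac\omega L=o(1),\qquad\frac a\gamma=o(1),\qquad\frac\gamma\mu=\frac{\gamma^2}{\Lambda\lambda}=o(1). \tag{7}$$

**The reference run.** In $\mathbb R^3$, fix a unit vector $u$. Let $p_t\perp u$ be a uniformly rotating unit vector with $|p_{t+1}-p_t|=\omega$. Then $v_t=(p_t-p_{t+1})/\omega$ is a unit vector with $|v_{t+1}-v_t|=\omega$. Let $\bar x_t$ be generated by (1) from $0$ with the gradients

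$$\bar g_t=\gamma(2-t/T)\,u+a\,v_t.$$

Here $V_t\le6$, so the step sizes lie in $[1/4,1]$. We regard $\mathbb R^3$ as a subspace of $\mathbb R^d$.

Suppose the start and all prescribed gradients change by $O(T^{-4})$. Then $\rho_t$ changes by $O(T^{-7/2})$, the step sizes stay in $[1/4,1]$, and the positions change by $O(T^{-5/2})$. This applies to every run below.

**Lemma 3.** *For each $t<T$, take a finite set of triples $(y,q,\psi)$ with $|y|=O(T^{-5/2})$ and $|q|,|\psi|=O(T^{-4})$. Suppose every pair with the same $t$ satisfies (3). For large $H$, there is a convex $L$-smooth function whose gradient at each $\bar x_t+y$ is $\bar g_t+q$.*

*Proof.* Define $\bar f_0=0$ and $\bar f_{t+1}-\bar f_t=\frac12\langle\bar g_t+\bar g_{t+1},\bar x_{t+1}-\bar x_t\rangle$. Along $u$, the gradient falls by $\gamma/T$ per step and the position falls by at least $\gamma/4$. Orthogonally to $u$, the gradient moves by $a\omega$ per step and the position by at most $a$. Summing over the $j=|r-t|\ge1$ steps between times $r$ and $t$,

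$$\bar f_r-\bar f_t-\langle\bar g_t,\bar x_r-\bar x_t\rangle\ge\frac{j^2}2\Big(\frac{\gamma^2}{4T}-a^2\omega\Big)=\frac{j^2}{9T^2}.$$

On the other hand,

$$\frac{|\bar g_r-\bar g_t|^2}{2L}\le\frac{j^2(T^{-3}+a^2\omega^2)}{2L}=o(j^2/T^2).$$

So reference triples at different times satisfy (3) with slack $1/(10T^2)$.

Now use the triples $(\bar x_t+y,\ \bar g_t+q,\ \bar f_t+\langle\bar g_t,y\rangle+\psi)$. At equal times, (3) is the hypothesis. For an unprimed triple at time $r$ and a primed one at time $t\ne r$, the slack changes by

$$\langle\bar g_r-\bar g_t,y\rangle+\psi-\psi'-\langle q',\bar x_r-\bar x_t+y-y'\rangle-\frac{\langle\bar g_r-\bar g_t,q-q'\rangle}L-\frac{|q-q'|^2}{2L}.$$

This is $O(T^{-3})$, because $|\bar g_t|\le3T^{-1/2}$, $|\bar x_t|\le3T^{1/2}$ and $1/L\le T$. $\square$

**The amplifier.** Let $t_0=\lceil T/2\rceil$. Define amplitudes $A_t$ for $t_0<t\le T$ as follows:

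- $A_{t+1}=(1-9\lambda)A_t$ during the first $\lceil1/\lambda\rceil$ steps (the *charging* phase);
- $A_{t+1}=(1+\lambda)A_t$ afterwards;
- the scale is fixed by $A_T=LT^{-4}$.

For large $H$, all $A_t\le A_T$, and

$$A_{t_0+1}\le A_T\,e^{-cH^{1/7}},\qquad A_{t_0+1}=O(A_t),\qquad\sum_{r<t}A_r=O(A_t/\lambda). \tag{8}$$

After charging, the last $\lceil1/\lambda\rceil$ terms also give $\sum_{r<t}A_r\ge e^{-2}A_t/\lambda$. Put $z_t=A_t(u+p_t)$.

Consider two runs with equal $V_{t_0-1}$, whose gradient components outside $\mathbb R^3$ have equal norms. Let $e_t\in\mathbb R^3$ be the position of run 1 minus that of run 0, projected to $\mathbb R^3$. Let $h_t$ be the step size of run 0. For $t\ge t_0$, the gradient of run 0 has $\mathbb R^3$ component $\bar g_t$. That of run 1 has component $\bar g_t+q_t$, where

$$q_t=(e_t-z_{t+1})/h_t. \tag{9}$$

**Lemma 4.** *Suppose $e_{t_0}\in\{0,z_{t_0+1}\}$. For a suitable $\Lambda$ and large $H$, we have $|q_{t_0}|\le6A_{t_0+1}$ and $A_t\le|e_t|\le2A_t$ for $t_0<t\le T$. Moreover,*

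$$\langle q_t,e_t\rangle\ge|q_t|^2/L\qquad(t_0<t<T).$$

*Proof.* The bound on $q_{t_0}$ is immediate. Use primes for run 1 and let $\Delta_t=V'_t-V_t$. Then $h_t-h_t'=\kappa_t\Delta_t$, where $\kappa_t=1/(s_ts_t'(\rho_t+\rho_t'))$. Since $V_t\ge1/2$, the factor $\kappa_t$ lies between positive absolute constants as long as $\Delta_t=o(1)$. By (9),

$$e_{t+1}=z_{t+1}+w_{t+1},\qquad w_{t+1}=\kappa_t\Delta_t(\bar g_t+q_t).$$

Also $\Delta_t-\Delta_{t-1}=2\langle\bar g_t,q_t\rangle+|q_t|^2$, so $|\Delta_{t_0}|=O(\gamma A_{t_0+1})$.

We prove by induction on $t>t_0$ that

$$h_t|q_t|\le2\omega A_t,\qquad a\omega A_t\le\Delta_t-\Delta_{t-1}\le9a\omega A_t. \tag{10}$$

The earlier cases, with (7) and (8), give $|\Delta_{t-1}|=O(\mu A_t)=o(1)$. Hence $|w_t|=O(\gamma\mu A_t)=O(\Lambda\lambda A_t)$. Since $|z_t|=\sqrt2A_t$, this gives the bounds on $|e_t|$. Furthermore,

$$h_tq_t=z_t-z_{t+1}+w_t=\omega A_tv_t+O(\Lambda\lambda A_t).$$

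As $\lambda=o(\omega)$, the first part of (10) follows. Next,

$$h_t\langle\bar g_t,q_t\rangle=a\omega A_t+O(\Lambda\lambda\gamma A_t)=a\omega A_t\big(1+O(\Lambda\gamma/\mu)\big).$$

Also $|q_t|^2=o(a\omega A_t)$, because $a\ge1/(6T)$. Since $2/h_t\in[2,8]$, the second part follows.

By (10), $h_t|q_t|^2/L\le16\lambda A_t^2$. It remains to bound from below

$$h_t\langle q_t,e_t\rangle=\langle z_t-z_{t+1},z_t\rangle+\langle w_t,z_t\rangle+h_t\langle q_t,w_t\rangle.$$

The first term is at least $2A_t(A_t-A_{t+1})$, and the third is $o(\lambda A_t^2)$. The second equals

$$\kappa_{t-1}\Delta_{t-1}A_t\,\langle\bar g_{t-1}+q_{t-1},\,u+p_t\rangle,$$

and this inner product lies in $[\gamma/2,3\gamma]$.

During charging, $\Delta_{t-1}\ge\Delta_{t_0}\ge-O(\gamma A_t)$. The second term is then at least $-O(\gamma^2A_t^2)=-o(\lambda A_t^2)$. The total is at least $(18-o(1))\lambda A_t^2$.

After charging, (10) gives $\Delta_{t-1}\ge(e^{-2}-o(1))\mu A_t$. The second term is then at least $c_1\Lambda\lambda A_t^2$, with $c_1>0$ independent of $\Lambda$. Choose $\Lambda\ge19/c_1$. The total is at least $(17-o(1))\lambda A_t^2$. $\square$

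For $t>t_0$, assign $\psi=0$ to run 0 and $\psi=\langle q_t,e_t\rangle/2$ to run 1. Both inequalities (3) between the two runs then reduce to the last inequality of Lemma 4.

**Proof of Theorem 2(b).** Start the runs at $0$ and $z_{t_0+1}$. Give both the gradient $\bar g_t$ and $\psi=0$ up to time $t_0$, so that $e_{t_0}=z_{t_0+1}$ and $q_{t_0}=0$. Then use the amplifier. By Lemma 3, both are runs of (1) on one convex $L$-smooth function. Their distance grows from $\sqrt2A_{t_0+1}$ to at least $A_T$, and (8) completes the proof. $\square$

### A.6. Lower Bound on the Rounds

**Proof of Theorem 3.** Let $R=\lfloor c_2H^{4/7}\rfloor$ for a small constant $c_2$, and put $k=2R+2$ and $N=4^T$. We encode an instance $(\mathcal A,\mathcal B)$ of pointer chasing.

**Registers.** Add to $\mathbb R^3$ mutually orthogonal registers $0,\dots,k$. In register $i$, choose a unit vector $b_\pi$ for each history $\pi\in[N]^i$, with pairwise inner products at most $1/T$ in absolute value. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $O(T^2k\log N)=O(T^4)$. Thus $d=O(T^5)$.

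Put $n=\lfloor T/(3k)\rfloor$, and let $\varphi$ be a right angle divided by $n$. Then $\varphi/L=O(k/H)=o(1)$. We prescribe the register component $c_t$ of the iterate, with norm $r_t$.

- Step $0$ moves it from $0$ to $T^{-4}b_\emptyset$.
- Stage $i=1,\dots,k$ has $n$ steps. Each step turns $c_t$ by the angle $\varphi$ from $b_{(j_1,\dots,j_{i-1})}$ toward $b_{(j_1,\dots,j_i)}$, and multiplies its norm by $1-65\varphi^2/L$.
- It then rests until time $t_0$.

At time $t_0$ its norm is $r\ge T^{-4}\exp(-Ck^2/H)$. For small $c_2$, (8) gives

$$6A_{t_0+1}\le Lr/4. \tag{11}$$

Let $m_t=c_t-c_{t+1}$. We realize this motion with the total gradient $\bar g_t+m_t/h_t$, where $h_t$ is the step size that this gradient itself produces. Such a gradient exists because the increasing map

$$z\mapsto\frac z{1+\sqrt{V_{t-1}+|\bar g_t|^2+z^2}}$$

takes the value $|m_t|$ on $[0,4|m_t|]$. The norms $|m_t|$ do not depend on the input. Hence neither do the step sizes before $t_0$, nor the $\mathbb R^3$ components of the positions up to $t_0$.

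**Local data.** We specify each client's $q$ and $\psi$ in Lemma 3. A client's data set consists of all triples that arise from its own map and any map of the other client. It thus depends only on that client's input. We take $\psi=0$ for $t\le t_0$, and check (3) at each time.

*Loading and resting.* At step $0$ both clients use $q=m_0/h_0$, and there is only one point. While resting, both use $q=0$.

*Stage $i$.* The owner of the $i$-th pointer uses $q=2m_t/h_t$. The other client uses $q=0$, which satisfies (3) trivially. The owner's triple is determined by $(j_1,\dots,j_{i-1})$, and different histories have different extensions. We have $\langle m_t,c_t\rangle\ge65\varphi^2r_t^2/L$ and $|m_t|\le2\varphi r_t$. For a different history, marked by a prime,

$$|\langle m_t,c_t'\rangle|\le2\varphi r_t^2/T\le\varphi^2r_t^2/L.$$

Using $h_t\ge1/4$,

$$\langle q,c_t-c_t'\rangle\ge\frac{128\varphi^2r_t^2}{h_tL}\ge\frac{32\varphi^2r_t^2}{h_t^2L}\ge\frac{|q-q'|^2}{2L}.$$

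This is (3).

*Readout at $t_0$.* Let $\pi$ be the full history and $\beta=j_k\bmod2$. Both clients use

$$q=\tfrac L2\,r\,b_\pi+\beta\,q_{t_0},$$

where $q_{t_0}$ is given by (9) with $e_{t_0}=0$. For different histories put $D=|b_\pi-b_{\pi'}|^2\ge1$. The left side of (3) is $Lr^2D/4$. By (11), the right side is at most $Lr^2D/8+Lr^2/32$. So (3) holds.

*Amplification.* For $t>t_0$, both clients use the data of run $\beta$ of the amplifier, with zero gradient in the registers. Register components drop out of (3). Triples with equal $\beta$ satisfy it with equality, and triples with different $\beta$ satisfy it by Lemma 4.

**Reduction.** Lemma 3 yields convex $L$-smooth losses $f_{\mathcal A}$ and $f_{\mathcal B}$, with gradients of norm at most $2$ at $0$. By induction on $t$, the optimizer (1) on their average follows the prescribed run. The $\mathbb R^3$ component of $x_T$ takes one of two known values, according to $\beta$. Their distance is at least $A_T=HT^{-5}>2T^{-5}$. Any $T^{-5}$-accurate output therefore reveals $\beta$.

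Suppose an $R$-round protocol with $2^T$ bits succeeds with probability at least $2/3$ on every instance. Alice and Bob can both simulate the server by exchanging the client replies. This takes at most $2R+1=k-1$ messages, including the answer, and $O(2^T)$ bits. Fixing the randomness contradicts the pointer-chasing bound $\Omega(4^T/k)$. $\square$

### A.7. The Matching Protocol

Put $\ell=\lceil T/H^{1/7}\rceil$ and $\nu=c_3H^{-1/7}$ for a small constant $c_3$. Then $1\le L\ell\le2H^{6/7}$. Along the true run, the potential

$$U_t=\log s_t-\log\max(|g_t|,\nu/T)$$

is nondecreasing, and $U_T-U_0=O(\log(TG))$.

Consider a window of $n\le\ell$ steps, relabeled to start at time $0$. Call it *good* if $U_{n-1}-U_0\le2\nu$. Its start state is $(x_0,\rho_0)$. Fix $\sigma\ge1$ within a factor $1.1$ of $s_0$, and let $B=[\max(1,\sigma/2),2\sigma]$. On a good window, $s_t\in B$ for $t<n$.

For a trial schedule $\hat s\in B^n$, run GD from $x_0$ with steps $1/\hat s_t$, and call its gradients $\hat g_t$. Set

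$$\hat\rho_t^{\,2}=\rho_0^2+\sum_{r=1}^t|\hat g_r|^2,\qquad\Phi(\hat s)_t=\text{the point of $B$ nearest to }1+\hat\rho_t,\qquad\theta(\hat s)=\max_{t<n}\frac{|\hat s_t-s_t|}\sigma.$$

**Lemma 5.** *On a good window, $\theta(\Phi(\hat s))\le\theta(\hat s)/4$.*

*Proof.* There is no error at $t=0$. Fix $1\le t<n$, and write $\theta=\theta(\hat s)$, $q_r=\hat g_r-g_r$ and $E=|g_0|^2-|g_t|^2$. On $[0,t]$ and its prefixes, Lemma 2 applies with $\sigma X\le C\theta t|g_0|$.

Let $m\le t$ be the last index with $|\hat g_m|\ge|g_t|$. It exists because $\hat g_0=g_0$. For $m<r\le t$ we have $|\hat g_r|<|g_r|$. Hence

$$2\sum_{r\le t}\langle g_r,q_r\rangle\le\hat\rho_t^{\,2}-\rho_t^2\le2\sum_{r\le m}\langle\hat g_r,q_r\rangle.$$

Also $|\hat g_0|^2-|\hat g_m|^2\le E$. The two forms of (5) now give

$$|\hat\rho_t^{\,2}-\rho_t^2|\le C\theta t|g_0|\big(|g_0|+(L\ell)^{1/4}\sqrt E\big).$$

Suppose $|g_0|\ge2\nu/T$. Goodness gives $|g_t|\ge e^{-2\nu}|g_0|$. Thus $E\le4\nu|g_0|^2$ and $t|g_0|^2\le2(\rho_t^2-\rho_0^2)\le C\nu\sigma\rho_t$. Dividing by $\sigma\rho_t$,

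$$\frac{|\hat\rho_t-\rho_t|}\sigma\le C\theta\nu\big(1+(L\ell)^{1/4}\sqrt\nu\big)\le Cc_3\theta.$$

If instead $|g_0|<2\nu/T$, Lemma 2 gives $|\hat\rho_t-\rho_t|\le(\sum_r|q_r|^2)^{1/2}\le C\nu\theta$. A small $c_3$ settles both cases. $\square$

**Proof of Theorem 4.** We first refine one window, and then run all windows together.

**Refining one window.** A window stores a schedule $\hat s$ and messages $P$, and is given an estimate of its start state. One *update* runs (4) from the stored $P$ for $O(\sqrt{L\ell}\log(TG))$ rounds. It then recomputes $\hat s$ by the formula for $\Phi$, using the estimated gradients.

Consider a good window. Let $\delta\le1$ bound the error of the start state and the rounding error of each message. Let $Z$ be the distance from $P$ to the fixed point for the true start and schedule, in the norm $(\sum_{t,i}\alpha_i|P^i_t|^2)^{1/2}$. This norm and that of Lemma 1 are equivalent up to polynomial factors in $TG$. Let $\Pi_0=(TG)^C\ge10$ dominate all such factors.

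By Lemma 2, the fixed point for the current start and schedule is within $\Pi_0(\theta+\delta)$ of the true one. By Lemma 1, the update computes this current fixed point, and its positions and gradients, within

$$\zeta=\Pi_0^{-4}\big(Z+\Pi_0(\theta+\delta)\big)+\Pi_0\delta.$$

GD with a fixed schedule is nonexpansive in its start, and $\hat\rho_t$ is 1-Lipschitz in $(\rho_0,\hat g_1,\dots,\hat g_t)$. With Lemma 5, this gives

$$Z_{\rm new}\le\zeta+\Pi_0(\theta+\delta),\qquad\theta_{\rm new}\le\theta/4+\Pi_0(\zeta+\delta).$$

So $F=\theta+Z/(8\Pi_0)$ satisfies $F_{\rm new}\le F/2+(TG)^C\delta$. The estimates of $x_t,g_t,\rho_t$ for $0\le t\le n$ have errors at most $(TG)^C(F+\delta)$.

Define the *error* of the window as the maximum of $F$ and these estimation errors. A *stage* consists of $O(\log(TG))$ updates with a fixed start estimate. For a sufficiently large $\Pi=(TG)^{O(1)}$, a stage achieves

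$$\text{new error}\le\Pi^{-4}\cdot\text{old error}+\Pi\delta. \tag{12}$$

**Running the windows together.** One preliminary round gives the start state of window 1. Window $j$ opens in stage $2j$. It takes $\sigma$ from its start estimate and sets $P=0$ and $\hat s\equiv\sigma$, so that initially $F\le\Pi$. In every stage, all open windows are refined in the same rounds. Each takes its start estimate from its predecessor's result in the previous stage.

In its opening stage, a window has length $\ell$, or ends at time $T$ if that comes sooner. It is then cut permanently at the first $t\ge1$, if any, at which the estimate of $U_t-U_0$ is at least $\nu$. Messages are rounded with error at most $\Pi^{-2I-4}$, where $I$ bounds the number of stages.

We claim that, after stage $i\ge2j$, window $j$ is good and has error at most $\Pi^{-2(i-2j+1)}$.

For $i=2j$, induction gives $\delta\le\Pi^{-4}$. Every computation at time $t$ uses only times up to $t$. So (12) applies to the longest good prefix, of length $n^*\ge1$, and gives error at most $2\Pi^{-3}\le\Pi^{-2}$ there. For large $\Pi$, the values $U_t-U_0$ with $t\le n^*$ are thus known within $\nu/2$. If $n^*$ is less than the full length, then $U_{n^*}-U_0>2\nu$, so the cut occurs by time $n^*$. The resulting window is good.

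For $i>2j$, (12) bounds the error by

$$\Pi^{-4}\Pi^{-2(i-2j)}+\Pi\cdot\Pi^{-2(i-2j+2)}\le\Pi^{-2(i-2j+1)}.$$

This proves the claim.

**Counting.** Every window except the last has length $\ell$ or increases $U$ by at least $\nu/2$. The number of windows is therefore

$$J\le1+T/\ell+2(U_T-U_0)/\nu=O(H^{1/7}\log(TG)).$$

After $2J+O(1+\log(1/\xi))$ stages, the last window gives $x_T$ within $\xi$. The bound on $J$ fixes $I$ in advance. Each stage takes $O(H^{3/7}\log^2(TG))$ rounds, which gives the stated total.

A message has $O(Td)$ coordinates. By Lemma 1 they remain of polynomial magnitude in the weighted norm, also beyond the good prefix of a newly opened window. The same holds for each client's own messages, since its reply is nonexpansive and (4) adds only a polynomially bounded term per round. Each coordinate thus needs $O(I\log\Pi+\log d)$ bits, and the total communication is $\mathrm{poly}(M,d,T,\log(G/\xi))$. $\square$
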